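# The Curse of Dimensionality for Diffusion Maps Persists under Smoothness and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized diffusion maps [PVB23] estimate the eigen-elements of a diffusion operator at a rate that does not involve the dimension $d$, with a constant that measures the eigenfunctions in a reproducing kernel Hilbert space. We show that smoothness and a spectral gap cannot control this constant, for any kernel, and that no other estimator escapes the difficulty. We build distributions on $\mathbb R^d$ whose Poincaré constant, and whose potential's derivatives of every order $s\ge2$, are bounded independently of $d$. Each has a single slow mode, which splits the data into two halves. With fewer than $\exp(cd/\log d)$ samples, no method can detect this mode or estimate it noticeably better than the zero function does. Kernelized diffusion maps do both with $\exp(Cd)$ samples, so their cost is optimal up to a logarithm in the exponent. The construction uses an error-correcting code and a gauge symmetry to hide a very large expander graph in a smooth Gibbs measure.

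## 1. Introduction

Diffusion maps [CL06] describe a distribution $\mu=e^{-V}$ on $\mathbb R^d$ through the first eigenfunctions of
$$\mathcal L=-\Delta+\langle\nabla V,\nabla\,\cdot\,\rangle .$$
These are the slow modes of the Langevin dynamics, and they serve as clusters or as reaction coordinates. The method rests on the hope that a few slow modes are much easier to learn than the distribution itself.

Graph Laplacians do not realize this hope, because they average over small balls [HAL07]. Pillaud-Vivien and Bach [PVB23], following [PVBL+20], replaced them by a variational problem in a reproducing kernel Hilbert space (RKHS). Their error bound is of order $n^{-1/4}$ in every dimension. Its constant involves the Poincaré constant of $\mu$ and a *source condition*, which controls the RKHS norm of the eigenfunctions. They motivated this condition by elliptic regularity, and suggested that a well-chosen kernel should remove the dimension in most cases. Galerkin variants [CB24] and kernel selection [AMHO26] have since been developed. The underlying question is the following: *if the potential is smooth, the Poincaré constant is moderate and there is one well-separated slow mode, can this mode be learned from polynomially many samples?*

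We prove that the answer is no. At fixed accuracy, every estimator needs $\exp(cd/\log d)$ samples, even with unlimited computation (Theorem 2). Our assumptions exclude the three easy sources of hardness: a remote well of negligible mass, oscillations of the density at a fine scale, and exponentially many disconnected clusters. We also prove that the estimator of [PVB23] succeeds with $\exp(Cd)$ samples, without any source condition.

The closest lower bounds are those of García Trillos, Li and Venkatraman [GLV25] and of Chaubet and Divol [CD25], who determine minimax rates for eigenpairs on a manifold. There the dimension is fixed and the error tends to zero, so they do not address the cost of constant accuracy. In high dimension, Baliga [Bal26] proves exponential lower bounds for learning the whole score, and for learning smooth laws made of exponentially many distant bumps. The barriers of [DWY21] concern rotation-invariant kernels in regression. The evidence from convex potentials points the other way. If $\nabla^2V\succeq I$, only polynomially many eigenvalues lie below any fixed level [Mil18], and functions of bounded energy are close to polynomials of bounded degree [BK26]. To our knowledge, no superpolynomial lower bound for the spectrum was known under the assumptions used here.

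Several ingredients are classical. Quotients of the discrete cube by codes were used for their spectral gap by Khot and Naor [KN06]. Sign gauge symmetries go back to Wegner [Weg71], and are coupled to unoriented directions in the theory of nematics [LRT93]. Embedding projective spaces by bilinear maps is due to Hopf [Hop40]. Our treatment of saddles is in the spirit of [HN05, MS14]. The new step is to realize such a quotient in a smooth measure on Euclidean space, with no constant depending on the dimension (Theorem 1).

## 2. Diffusion operator

Write $\mathcal E_\mu(f)=\int|\nabla f|^2d\mu$. The Poincaré constant $\mathcal P_\mu$ is the best constant in $\mathrm{Var}_\mu f\le\mathcal P_\mu\,\mathcal E_\mu(f)$. We denote by $\|D^sg\|$ the supremum over $x$ of the operator norm of the $s$-linear map $D^sg(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates a further dependence.

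### 2.1. Regular distributions and slow modes

Given a sequence $A=(A_1,A_2,\dots)$, we call $\mu=e^{-V}$ *$A$-regular* if it satisfies the following three assumptions.

**Assumption 1** (Confinement). $V$ is the sum of a positive definite quadratic form and a function with bounded gradient.

**Assumption 2** (Smoothness). $V$ is $C^\infty$ and $\|D^sV\|\le A_s$ for all $s\ge2$.

**Assumption 3** (Spectral gap). $\mathcal P_\mu\le A_1$.

The first two give $\frac14|\nabla V|^2-\frac12\Delta V\to\infty$. Hence $\mathcal L$ has a discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with $\lambda_1=1/\mathcal P_\mu$ [BGL14, Corollary 4.10.9]. Let $f_1$ be an eigenfunction for $\lambda_1$ of unit norm in $L^2(\mu)$.

**Definition 1.** The measure $\mu$ is *$\varepsilon$-metastable* if $\lambda_1\le\varepsilon$, $\lambda_2\ge1$, and $\|f_1-h\|_{L^2(\mu)}\le\varepsilon$ for some $h:\mathbb R^d\to\{\pm1\}$ with $\int h\,d\mu=0$.

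This is the textbook situation for spectral clustering: two clusters of equal mass and a large eigengap.

### 2.2. Some standard tools

*Products and images.* The Poincaré constant of a product is the largest of those of its factors. An $L$-Lipschitz map multiplies it by at most $L^2$. An $\alpha$-strongly log-concave measure has Poincaré constant at most $1/\alpha$, and the uniform measure on $S^{k-1}$ has constant $1/(k-1)$ [BGL14].

*Mixtures.* Let $\mu=\frac12(\mu_++\mu_-)$ with $\mathcal P_{\mu_\pm}\le P$. Then
$$\lambda_2(\mu)\ge 1/P,\qquad\text{and}\qquad \mathcal P_\mu\le3P\ \text{ if }\ \mathrm{TV}(\mu_+,\mu_-)\le\tfrac12. \tag{1}$$
The first bound is the min-max principle, applied to functions centered under both components. For the second, integration against $\min(\mu_+,\mu_-)$ gives $\frac12(\mu_+f-\mu_-f)^2\le2\mathrm{Var}_{\mu_+}f+2\mathrm{Var}_{\mu_-}f$. The law of total variance concludes.

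## 3. Construction of the hard distributions

### 3.1. A regular measure with many cells

The first step is a regular measure that splits into a huge number of nearly disjoint cells, separated by layers of width of order one.

**Theorem 1** (Many cells under a spectral gap). *For every large $d$, there are a measure $\mu_0$ on $\mathbb R^d$, regular for an absolute sequence $A$, a finite set $\mathcal S$ with $|\mathcal S|\ge\exp(cd/\log d)$, and smooth functions $\phi_S\ge0$ with $\sum_{S\in\mathcal S}\phi_S=1$, such that:*

1. *$\big\|D^s\sum_S\sigma_S\phi_S\big\|\le C_s\max_S|\sigma_S|$ for all $s\ge1$ and $\sigma\in\mathbb R^{\mathcal S}$;*
2. *$\int\sqrt{\phi_S}\,d\mu_0\le C/|\mathcal S|$ for all $S$.*

The proof is in Appendix A; here is the idea. Take $m$ independent double wells with barrier $\log m$. Each sign flips at rate $1/m$, so the vector of signs survives for a time of order one. This gives $2^m$ cells, but a spectral gap of only $1/m$.

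We then let the axis of each well depend on three auxiliary unit vectors in dimension $O(\log m)$. These vectors diffuse quickly, and they are recorded only up to sign. Reversing one of them reverses six axes, so the vector of signs is defined only modulo a subgroup $\Gamma$ of the cube. If the pattern of dependence comes from a good code, every nonconstant $\Gamma$-invariant character involves at least $cm$ signs. It therefore relaxes at a rate of order one, while at least $2^{m/2}$ cells remain.

Since $1=\sum_S\phi_S\le(\max_S\phi_S)^{1/2}\sum_S\sqrt{\phi_S}$, the second property gives
$$\int(\max_S\phi_S)^{-1/2}\,d\mu_0\le C. \tag{2}$$

**Remark 1** (Counting eigenvalues). The operator $\mathcal L$ of $\mu_0$ has at least $c|\mathcal S|$ eigenvalues in a fixed interval $[c,C]$, in contrast with [Mil18]. Indeed, let $g=\sum_S\sigma_S\phi_S$ with random signs. Then $\mathcal E_{\mu_0}(g)\le C$, and $\mathbb E\|g\|^2\ge c$ by (2). So the eigenfunctions below a fixed level carry a fixed amount of $\mathbb E\|g\|^2$. Each normalized eigenfunction $f$ carries only $\sum_S\langle\phi_S,f\rangle^2\le\max_S\int\phi_S\,d\mu_0\le C/|\mathcal S|$.

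### 3.2. Hiding a slow mode

Apply Theorem 1 in dimension $d-1$. In the last coordinate, we place two wells whose common position depends on the cell.

Fix $M\ge1$ and $\gamma\in(0,1)$. Let $\psi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\psi=1$ on $[-2,2]$ and $|\psi'|\le1/(2M)$. For $\sigma\in[-M,M]^{\mathcal S}$ put $\varphi_\sigma=\sum_S\sigma_S\phi_S$. Take independently $X\sim\mu_0$, a uniform sign $\ell$ (the *label*), and $Z\sim\mathcal N(0,1)$. Set $Q=\ell+\gamma Z$ and
$$\mu_\sigma=\text{law of }\big(X,\ Q+\varphi_\sigma(X)\psi(Q)\big),\qquad \bar\mu=\mathbb E_\sigma\,\mu_\sigma. \tag{3}$$
From now on, a random $\sigma$ is uniform on $[-M,M]^{\mathcal S}$. We write $\bar\mu_\pm$ for the components of $\bar\mu$ given $\ell=\pm1$, and $f_\sigma$ for the first eigenfunction of $\mu_\sigma$.

**Proposition 1** (Spectra of the hard distributions). *Let $\varepsilon\in(0,1/10]$. There are $M$, $\gamma$, a dilation of $\mathbb R^d$ and a sequence $A$, all depending only on $\varepsilon$, such that after dilation:*

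1. *$\bar\mu$ and all the $\mu_\sigma$ are $A$-regular;*
2. *$\lambda_1(\bar\mu)\ge1$ and $\mathrm{TV}(\bar\mu_+,\bar\mu_-)\le\varepsilon$;*
3. *every $\mu_\sigma$ is $\varepsilon$-metastable, and $\mathbb E[(f_\sigma-\ell)^2\mid\sigma]\le\varepsilon^2$ for one choice of the sign of $f_\sigma$.*

The proof is in Appendix B. We keep these parameters in what follows.

## 4. Statistical analysis

### 4.1. Lower bound

Let $\mathbb P_n$ be the law of $n$ labeled samples from (3), drawn with one common random $\sigma$. Let $\mathbb Q_n$ be their law when each sample uses its own independent $\sigma$. Under $\mathbb Q_n$, the unlabeled samples are i.i.d. with law $\bar\mu$.

**Proposition 2** (Indistinguishability). *We have $\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\le C_\varepsilon\,n^2/|\mathcal S|$.*

*Proof.* Condition on $X_1,\dots,X_n$ and on the labels. Assign each cell $S$ to an index $i$ that maximizes $\phi_S(X_i)$. Let $\sigma^i_S=\sigma_S$ if $S$ is assigned to $i$, and let $\sigma^i_S$ be a fresh uniform variable otherwise. Then $\sigma^1,\dots,\sigma^n$ are independent and uniform, and
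$$|\varphi_\sigma(X_i)-\varphi_{\sigma^i}(X_i)|\le2M\sum_{j\ne i}\sum_S\sqrt{\phi_S(X_i)\,\phi_S(X_j)} .$$
By Theorem 1, the right side has expectation at most $CMn/|\mathcal S|$.

Given $\ell$, the density of $Q+a\psi(Q)$ is jointly smooth in $a\in[-M,M]$ and its argument. Outside a compact interval it does not depend on $a$. It is therefore $C_\varepsilon$-Lipschitz in $a$ for the total variation distance. Summing over $i$ concludes. ∎

### 4.2. Upper bound for the kernel estimator

Let $\mathcal H$ be the RKHS of $K(x,x')=\exp(-|x-x'|^2/2\tau)$. With hats denoting empirical versions, put
$$\widehat{\mathcal P}=\max_{g\in\mathcal H\setminus\{0\}}\ \frac{\widehat{\mathrm{Var}}(g)}{\widehat{\mathcal E}(g)+\lambda\|g\|_{\mathcal H}^2}.$$
This is the top eigenvalue of the operator $(\widehat{\mathsf L}+\lambda)^{-1/2}\widehat\Sigma(\widehat{\mathsf L}+\lambda)^{-1/2}$ of [PVB23], with the covariance $\widehat\Sigma$ centered. Let $\hat f$ be a maximizer, shifted and scaled to have empirical mean $0$ and empirical variance $1$.

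**Proposition 3** (Guarantee without source condition). *Let $\varepsilon\in(0,1/10]$. There are $\tau$ and $C'$, depending only on $\varepsilon,A_1,A_2$, with the following property. If $\mu$ is $A$-regular, $\lambda=\tau(\tau^3/e)^d$ and $n\ge e^{C'd}$, then with probability at least $1-\varepsilon$:*

1. *$\widehat{\mathcal P}\le\mathcal P_\mu+\varepsilon$;*
2. *if $\mu$ is $\varepsilon$-metastable, then $\widehat{\mathcal P}\ge(1-2\varepsilon)\mathcal P_\mu$ and $\min_\pm\|\hat f\pm f_1\|_{L^2(\mu)}\le3\varepsilon$.*

The proof is in Appendix C.

### 4.3. Sample complexity of a slow mode

We can now state the main result. In the lower bounds, the statistician may know everything in (3) except $\sigma$.

**Theorem 2** (The curse of dimensionality). *Let $\varepsilon\in(0,1/10]$. There is a sequence $A$, depending only on $\varepsilon$, such that for all $d\ge C_\varepsilon$ the measures $\bar\mu$ and $\mu_\sigma$ on $\mathbb R^d$ are $A$-regular, $\lambda_1(\bar\mu)\ge1$, and every $\mu_\sigma$ is $\varepsilon$-metastable. For $n\le\exp(cd/\log d)$ i.i.d. samples, with $c$ absolute, the following hold.*

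1. ***Detection.*** *For every test of $\bar\mu$ against $\mu_\sigma$ with random $\sigma$, the two error probabilities sum to at least $1-\varepsilon$.*
2. ***Eigenvalue.*** *For every estimator of $\lambda_1$, there is one of these measures under which it is wrong by a factor at least $\varepsilon^{-1/2}$, with probability at least $(1-\varepsilon)/2$.*
3. ***Eigenfunction.*** *Every estimator $\tilde f$ satisfies*
$$\sup_\sigma\ \mathbb E\,\min_\pm\|\tilde f\pm f_\sigma\|_{L^2(\mu_\sigma)}\ \ge\ 1-3\varepsilon .$$

*Conversely, let $n\ge\exp(C_\varepsilon d)$. On every $A$-regular measure, with probability at least $1-\varepsilon$, kernelized diffusion maps decide correctly between $\lambda_1\ge1$ and $\varepsilon$-metastability. In the second case they estimate $\mathcal P_\mu$ with relative error at most $2\varepsilon$, and $\pm f_1$ with error at most $3\varepsilon$.*

*Proof.* The spectral statements are Proposition 1. Choose $c$ so that $n\le|\mathcal S|^{1/3}$. For large $d$, Proposition 2 gives $\mathrm{TV}(\mathbb P_{n+2},\mathbb Q_{n+2})\le\varepsilon^2$. This proves the first point. The second follows by comparing the estimate with $\sqrt\varepsilon$.

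For the third, let $g$ be $\tilde f$ clipped to $[-1,1]$. Draw two further labeled samples $(Y',\ell')$ and $(Y'',\ell'')$ from the same $\mu_\sigma$, and put $\rho=\mathbb E[g(Y')\ell'\mid\sigma,g]$. Then $\mathbb E\rho^2$ is the expectation of $g(Y')\ell'g(Y'')\ell''$ under $\mathbb P_{n+2}$. Under $\mathbb Q_{n+2}$, this expectation equals
$$\mathbb E\Big(\tfrac12\int g\,d(\bar\mu_+-\bar\mu_-)\Big)^2\le\varepsilon^2 .$$
Hence $\mathbb E\rho^2\le3\varepsilon^2$. In $L^2$ of the law of $(Y',\ell')$ given $\sigma$, we have
$$\|\tilde f\pm f_\sigma\|\ \ge\ \|\tilde f\pm\ell'\|-\varepsilon\ \ge\ \|g\pm\ell'\|-\varepsilon\ \ge\ 1-|\rho|-\varepsilon .$$
Taking expectations proves the third point. The converse is Proposition 3, with the test $\widehat{\mathcal P}\ge2$. ∎

Theorem 2 does not contradict the rate of [PVB23]. It shows that the dimension reappears in the source condition, whatever the kernel.

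**Corollary 1** (No kernel has a moderate source norm). *Let $K$ be any $C^2$ positive definite kernel with $K(x,x)\le\mathcal K$ and $\|\nabla K_x\|^2\le\mathcal K_d$, and let $\mathcal H$ be its RKHS. With probability at least $1-|\mathcal S|^{-1/4}$ over $\sigma$, all $g\in\mathcal H$ satisfy*
$$\mathrm{Var}_{\mu_\sigma}(g)\le\mathcal E_{\mu_\sigma}(g)+C_\varepsilon(\mathcal K+\mathcal K_d)\,|\mathcal S|^{-1/4}\,\|g\|_{\mathcal H}^2 .$$
*In particular, either $f_\sigma\notin\mathcal H$ or $(\mathcal K+\mathcal K_d)\|f_\sigma\|_{\mathcal H}^2\ge c_\varepsilon\exp(cd/\log d)$.*

*Proof.* If $\Phi$ is a Hilbert-valued map bounded by $a$, then
$$\mathbb E_\sigma\Big\|\int\Phi\,d(\mu_\sigma-\bar\mu)\Big\|^2=\int\langle\Phi(x_1),\Phi(x_2)\rangle\,d(\mathbb P_2-\mathbb Q_2)\le \frac{C_\varepsilon a^2}{|\mathcal S|}.$$
Apply this and Markov's inequality to the three maps
$$x\mapsto K_x,\qquad x\mapsto K_x\otimes K_x,\qquad x\mapsto\textstyle\sum_i\partial_iK_x\otimes\partial_iK_x, \tag{4}$$
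with the Hilbert–Schmidt norm for the last two. Their means determine the variance and the energy of every $g\in\mathcal H$. It remains to use $\mathrm{Var}_{\bar\mu}\le\mathcal E_{\bar\mu}$. ∎

## 5. Conclusion and further thoughts

*The kernel choice.* Smoothness of every order, a bounded Poincaré constant and a large eigengap do not make a slow mode learnable in high dimension. Learning the kernel, or replacing it by a neural network, does not change this, since Theorem 2 covers all estimators. A polynomial guarantee has to use further structure, such as convexity or low-order interactions.

*The remaining logarithm.* Our bounds are $\exp(cd/\log d)$ and $\exp(Cd)$, and we do not know which is the truth. The loss comes from storing each sign in about $\log d$ coordinates. We made no attempt to optimize the constants.

*Markov chains.* The lower bound concerns independent samples. A trajectory carries additional dynamical information, and Proposition 2 does not apply to it as stated.

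# Appendix

## A. Proof of Theorem 1

Let $m$ be a large multiple of $6$. Put $k=\lceil4\log m\rceil$ and $R=2\sqrt{\log m}$, so that $R\le\sqrt k$ and $e^{-k}\le m^{-4}$. We call a map *tame* if it and its derivatives of each order are bounded, in operator norm, independently of $m$. It suffices to prove functional inequalities for bounded Lipschitz functions, which we may take smooth by approximation.

### A.1. Four ingredients

**The code.** We use Gallager's theorem on the distance of low-density parity-check codes [Gal63, Chapter 2]. There is $\delta_0>0$ such that, for all large multiples $m$ of $6$, some bipartite graph has the following properties:

- it has $m$ left vertices $i$ of degree $3$, and $m/2$ right vertices $j$ of degree $6$;
- if $w$ is a nonempty set of left vertices and every $j$ has an even number of neighbors in $w$, then $|w|\ge\delta_0m$.

Write $i\sim j$ for adjacency. For each $j$, consider the vector of $\{\pm1\}^m$ that equals $-1$ exactly at the neighbors of $j$. Let $\Gamma$ be the group that these vectors generate, and put $\mathcal S=\{\pm1\}^m/\Gamma$. Then $|\mathcal S|\ge2^{m/2}$.

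The Fourier–Walsh expansion of a $\Gamma$-invariant function $h$ involves only the empty set and sets $w$ as above. So, for uniform $b\in\{\pm1\}^m$,
$$\mathrm{Var}\,h(b)\le\frac1{\delta_0m}\sum_i\mathbb E\,\mathrm{Var}_{b_i}h(b). \tag{5}$$

**The double well.** Put $U_0(t)=R^2/4-t^2/2$ for $|t|\le R/2$, and $U_0(t)=(|t|-R)^2/2$ otherwise. This function is $C^1$, with $|U_0''|\le1$. Let $U$ be its convolution with a fixed smooth even probability density supported in $[-1,1]$. Then $|U-U_0|\le1/2$. The even function $W(t)=U(t)-t^2/2$ satisfies
$$|W(0)|\le k,\qquad|W'|\le R,\qquad|W^{(s)}|\le C_s\quad(s\ge2). \tag{6}$$

**Lemma 1.** *Let $T$ have density proportional to $e^{-U}$. Its Poincaré constant is at most $Cm$, and at most $C$ conditionally on its sign. Moreover $\mathbb ET^2\le Ck$ and $\mathbb Ee^{-T^2}\le C/m$.*

*Proof.* We may replace $U$ by $U_0$, which changes only the constants. On $[0,R]$ we have $U_0'(t)=-\min(t,R-t)$. Thus $U_0(t')-U_0(t)\ge t-t'-2$ for $0\le t'\le t\le R$, which gives
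$$\int_0^te^{-U_0}\le e^{2-U_0(t)},\qquad\int_t^Re^{U_0}\le e^{2+U_0(t)} .$$
In particular $c\le\int e^{-U_0}\le C$.

By Muckenhoupt's criterion [Muc72], the Hardy constant on $[0,R]$, for functions vanishing at $R$, is at most four times the supremum of the product of these two integrals. On $[R,\infty)$ the weight is Gaussian. Hence
$$\int_0^\infty(f-f(R))^2e^{-U_0}\le C\int_0^\infty f'^2e^{-U_0}.$$
This proves the conditional Poincaré inequality and the bound on $\mathbb ET^2$.

Next, $\int_{-R}^Re^{U_0}\le Ce^{R^2/4}=Cm$. By Cauchy–Schwarz, $(f(R)-f(-R))^2\le Cm\int f'^2e^{-U_0}$, which gives the unconditional inequality. Finally, $U_0(t)\ge\log m-t^2/2$ on all of $\mathbb R$, which gives the last bound. ∎

**The projective space.**

**Lemma 2.** *For $p=\kappa k$, with $\kappa$ an absolute integer, there are a symmetric bilinear map $B:(\mathbb R^k)^2\to\mathbb R^p$ and a trilinear map $B':(\mathbb R^k)^3\to\mathbb R^p$ whose values at unit vectors have norm in $[1/2,1]$.*

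*Proof.* For unit vectors, the tensors $\frac12(u\otimes v+v\otimes u)$ and $u\otimes v\otimes w$ have norm in $[2^{-1/2},1]$. Apply to them matrices with $p$ rows and independent $\mathcal N(0,1/p)$ entries. The norm of a given tensor is preserved up to $10\%$ with probability at least $1-2e^{-cp}$. For large $\kappa$, this holds with positive probability for all arguments in a $\frac1{100}$-net of the sphere, which has at most $201^k$ points. By multilinearity, the values at all unit vectors then have norm in $[0.6,1.2]$. Divide by $1.2$. ∎

Put $F(\theta)=B(\theta,\theta)$, $\mathcal M=F(S^{k-1})$ and $r(z)=\mathrm{dist}(z,\mathcal M)$. For unit vectors $\theta$ and $\theta'=a\theta+v$ with $v\perp\theta$,
$$F(\theta')-F(\theta)=B(\theta'-\theta,\theta'+\theta)=2aB(\theta,v)+B(v,v)-|v|^2B(\theta,\theta).$$
This vector has norm at least $|v|$, and lies within $2|v|^2$ of the tangent space $B(\theta,\theta^\perp)$. So $\mathcal M$ is an embedded projective space.

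Federer's criterion [Fed59, Theorem 4.18] states that the reach is at least $t$ if every chord of length $l$ lies within $l^2/2t$ of the tangent space at its origin. Hence $\mathcal M$ has reach at least $1/4$. Each $z$ in $\Omega=\{r<1/8\}$ therefore has a unique nearest point $F(\theta(z))$. The vector $\theta(z)$ is defined up to sign, and its fibers are normal balls.

At $\theta(z)$, the spherical Hessian $H$ of $\theta\mapsto\frac12|z-F(\theta)|^2$ satisfies, for unit tangent vectors $v$,
$$H(v,v)=4|B(\theta,v)|^2-2\langle z-F(\theta),\,B(v,v)-B(\theta,\theta)\rangle\in[1/2,5].$$
The Lagrange equations for $\theta(z)$ are polynomial with bounded multilinear coefficients, and their linearization thus has a bounded inverse. Implicit differentiation shows that the local branches of $\theta(z)$ are tame on $\Omega$. So is $r^2$.

The map $D\theta=H^{-1}DF^\top$ has $k-1$ nonzero singular values, all in $[1/5,4]$. Their product is
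$$J(z)=\det(D\theta\,D\theta^\top+\theta\theta^\top)^{1/2}.$$
The function $k^{-1}\log J$ is tame, because its derivatives are sums of normalized traces of bounded $k\times k$ matrices.

**The landscape.** We need a potential whose only well is $\mathcal M$. Put $r_0=10^{-2}$ and $\eta=10^{-3}$. Fix $z_0\in\mathcal M$, and let
$$\Psi_1=400\,r^2,\qquad\Psi_2=1+\tfrac12|z-z_0|^2 .$$

**Lemma 3.** *There is a smooth $\Psi:\mathbb R^p\to\mathbb R$ such that:*

1. *$\Psi-\Psi_2$ is tame and compactly supported, and $\Psi=\Psi_1$ on $\{r\le3r_0\}$;*
2. *the set $\mathcal Z=\{r\ge r_0/2,\ |\nabla\Psi|\le3\eta\}$ is a compact subset of $\{r>3r_0\}$;*
3. *near $\mathcal Z$ there is a tame unit vector field $N$, with $\nabla^2\Psi(N,N)\le-1$ on $\mathcal Z$.*

*Proof.* Let $\mathsf m$ be smooth, with $\mathsf m(t)=\min(t,0)$ for $|t|\ge1$ and $\mathsf m''<0$ on $(-1,1)$. For a constant $\delta\le1/2$, put
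$$\Psi=\Psi_2+\delta\,\mathsf m\big((\Psi_1-\Psi_2)/\delta\big)\ \text{ on }\Omega,\qquad\Psi=\Psi_2\ \text{ elsewhere}.$$
On $\Omega$ we have $1\le\Psi_2\le3.3$. So $\Psi=\Psi_2$ for $r\ge0.11$, and $\Psi=\Psi_1$ for $r\le1/30$. This proves the first point.

Outside the layer $\{z\in\Omega:|\Psi_1-\Psi_2|<\delta\}$ we have $|\nabla\Psi|\ge r$, because $z_0\in\mathcal M$. Hence $\mathcal Z$ lies in the layer, which proves the second point.

In the layer, $\nabla\Psi=w\nabla\Psi_1+(1-w)\nabla\Psi_2$ with $w=\mathsf m'\in(0,1)$. There $|\nabla\Psi_1|\in[26,100]$ and $|\nabla\Psi_2|\in[1/30,3]$. On $\mathcal Z$ this forces $w\in[10^{-4},1/2]$, so $\mathsf m''\le-c$ with $c$ independent of $\delta$. Let $N$ be the direction of $\nabla(\Psi_1-\Psi_2)$, a vector of norm at least $23$. Then $\nabla^2\Psi(N,N)\le C-c/\delta$ on $\mathcal Z$. A small absolute $\delta$ gives the third point. ∎

### A.2. Definition and smoothness of the measure

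A point $x$ consists of *blocks*: one vector $u_j\in\mathbb R^p$ for each right vertex, and one vector $y_i\in\mathbb R^p$ for each left vertex. We write $\alpha$ for a block of either kind and $\nabla_\alpha$ for the gradient in that block.

Let $L$ and $\beta$ be large absolute constants, to be chosen in this order. Put
$$z_j=\frac{u_j}{\sqrt k},\qquad\varrho_j=\frac{r(z_j)}{r_0},\qquad\varrho_i=\frac{|y_i|}{L\sqrt k}.$$
Each $\varrho_\alpha$ is $(100/\sqrt k)$-Lipschitz. We call the block $\alpha$ *defective* if $\varrho_\alpha\ge1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. If $j_1,j_2,j_3$ are the neighbors of $i$, set
$$\chi_i=\chi(\varrho_i)\prod_{j\sim i}\chi(\varrho_j),\qquad\Theta_i=\frac{B'(\theta_{j_1},\theta_{j_2},\theta_{j_3})}{|B'(\theta_{j_1},\theta_{j_2},\theta_{j_3})|},\qquad\text{where }\theta_j=\theta(z_j).$$
Let $\mu_0$ have density proportional to $e^{-V_0}$, with
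$$V_0=\sum_j\Big[\beta k\,\Psi(z_j)-\chi(\varrho_j)\log J(z_j)\Big]+\sum_i\Big[\tfrac12|y_i|^2+\chi_i\,W(\langle y_i,\Theta_i\rangle)\Big]. \tag{7}$$
A term is zero wherever its cutoff vanishes. Since $W$ is even, $V_0$ does not depend on the signs of the $\theta_j$.

The cutoffs are tame functions of $x/\sqrt k$. So is $\langle y_i,\Theta_i\rangle/\sqrt k$ on the support of $\chi_i$. By (6) and the chain rule, each term $P=\chi(\varrho_j)\log J(z_j)$ or $P=\chi_iW(\langle y_i,\Theta_i\rangle)$ satisfies
$$|\nabla P|\le C_L\sqrt k,\qquad\|D^sP\|\le C_{s,L}\quad(s\ge2). \tag{8}$$
For the first two derivatives in $y_i$ alone, the constants do not depend on $L\ge1$. Indeed, $|W|\le CLk$ on the support of $\chi_i$, and each derivative of $\chi(\varrho_i)$ brings a factor $C/(L\sqrt k)$.

Each term of (7) involves at most four blocks, and each block enters a bounded number of terms. By Cauchy–Schwarz, $\|D^sV_0\|\le C_s$ for all $s\ge2$. This is Assumption 2. Assumption 1 follows from Lemma 3 and (8).

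The dimension is $3mp/2$. Given $d$, we take the largest admissible $m$ with $3mp/2\le d$, and fill the remaining coordinates with independent standard Gaussians. These play no role below. Then $m\ge cd/\log d$, so $\mathcal S$ has the required size.

### A.3. Defects are rare and short-lived

**Lemma 4.** *Take $L$, then $\beta$, then $m$ large enough. For every block $\alpha$ and every value of the other blocks, the conditional law of $\alpha$ under $\mu_0$ satisfies*
$$\int_{\{\varrho_\alpha\ge1\}}f^2\ \le\ C\int|\nabla_\alpha f|^2+Ce^{-k}\int f^2 .$$
*In particular, the conditional probability that $\alpha$ is defective is at most $Ce^{-k}$.*

*Proof.* Let $V$ be the conditional potential. All integrals are against the conditional law. We may take $f$ compactly supported.

*Where the drift is strong.* For compactly supported $g$, expanding $\int|\nabla g-\frac12g\nabla V|^2\ge0$ gives
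$$\int|\nabla g|^2\ge\int\big(\tfrac14|\nabla V|^2-\tfrac12\Delta V\big)g^2 .$$
For a block $y_i$, on $\{\varrho_i\ge1/2\}$ we have $|\nabla V|\ge(L/2-C)\sqrt k$ and $\Delta V\le Ck$. For a block $u_j$, on $\{|\nabla\Psi(z_j)|\ge\eta\}$ we have $|\nabla V|\ge(\beta\eta-C_L)\sqrt k$ and $\Delta V\le C_L\beta k$. So, for large $L$ and then large $\beta$, every $g$ supported in the corresponding region satisfies
$$\int|\nabla g|^2\ge10^6\,k\int g^2 . \tag{9}$$

*Near the saddles.* For a compactly supported vector field $w$, integration by parts gives
$$0\le\int(\operatorname{div}w-w\cdot\nabla V)^2=\int\big[\operatorname{tr}(Dw\,Dw)+\nabla^2V(w,w)\big].$$
For a block $u_j$, take $w=g\,N(z_j)$, with $g$ supported in $\{z_j\in\mathcal Z\}$. Since $|N|=1$,
$$\operatorname{tr}(Dw\,Dw)\le\|Dw\|_{\mathrm{HS}}^2\le|\nabla g|^2+C\,\frac pk\,g^2 .$$
Also $\nabla^2V(N,N)\le-\beta+C_L$. For large $\beta$ we obtain
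$$\int|\nabla g|^2\ge\int g^2 . \tag{10}$$

*Gluing.* Put
$$\omega=\frac{\big(\min(1,e^{2k(\varrho_\alpha-1)})-e^{-k}\big)_+}{1-e^{-k}} .$$
This function vanishes for $\varrho_\alpha\le1/2$, equals $1$ for $\varrho_\alpha\ge1$, and satisfies
$$|\nabla\omega|^2\le10^5\,k\,\omega^2\,\mathbf 1_{\{\varrho_\alpha<1\}}+Ce^{-k}.$$
For a block $y_i$, put $\zeta=0$. For a block $u_j$, put $\zeta=\chi(|\nabla\Psi(z_j)|/\eta)\,\mathbf 1_{\{\varrho_j\ge1/2\}}$. By Lemma 3, $\zeta$ is smooth, satisfies $|\nabla\zeta|^2\le C/k$, and is supported in $\{z_j\in\mathcal Z\}$, where $\omega=1$.

Apply (9) to $(\omega-\zeta)f$ and (10) to $\zeta f$. The gradients of $\omega$ and $\zeta$ have disjoint supports, so
$$\int\big[10^6k(\omega-\zeta)^2+\zeta^2\big]f^2\le4\int|\nabla f|^2+\int\big[2|\nabla\omega|^2+4|\nabla\zeta|^2\big]f^2 .$$
On $\{\varrho_\alpha<1\}$ we have $\zeta=0$, and the left side absorbs the term $2\cdot10^5k\,\omega^2$. On $\{\varrho_\alpha\ge1\}$ the left bracket is at least $1/2$, while $4|\nabla\zeta|^2\le1/4$ for large $m$. The inequality follows. The last claim is the case $f=1$. ∎

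### A.4. The spectral gap of an ideal measure

Define a measure $\nu$ as follows. Draw independently $\theta_j$ uniform on $S^{k-1}$, and $T_i$ as in Lemma 1. Compute the $\Theta_i$ from these $\theta_j$, and set
$$u_j=\sqrt k\,F(\theta_j)+\xi_j,\qquad y_i=T_i\,\Theta_i+\xi_i .$$
Given $\theta$, the noises are independent of each other and of $T$, with these laws:

- $\xi_j$ has density proportional to $e^{-400\beta|\xi|^2}$ on the ball of radius $2r_0\sqrt k$ in the normal space to $\mathcal M$ at $F(\theta_j)$;
- $\xi_i$ is standard Gaussian in $\Theta_i^\perp$.

By the coarea formula for $z\mapsto\pm\theta(z)$, the density of $u_j$ is proportional to $J(z_j)e^{-\beta k\Psi_1(z_j)}$ on $\{\varrho_j<2\}$. Given $u$, the density of $y_i$ is $e^{-|y_i|^2/2-W(\langle y_i,\Theta_i\rangle)}$ times a constant that does not depend on $u$. Comparing with (7),
$$\nu\text{ and }\mu_0\text{ are proportional on }G=\{\max_\alpha\varrho_\alpha<2\}. \tag{11}$$

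**Lemma 5.** *We have $\mathcal P_\nu\le C$.*

*Proof.* Put $b_i=\operatorname{sign}T_i$, $g(\theta,b)=\mathbb E[f\mid\theta,b]$ and $h(b)=\mathbb E[f\mid b]$. Then
$$\mathrm{Var}_\nu f=\mathbb E\,\mathrm{Var}(f\mid\theta,b)+\mathbb E\,\mathrm{Var}(g\mid b)+\mathrm{Var}\,h .$$
We bound each term by $C\mathcal E_\nu(f)$.

*First term.* Given $(\theta,b)$, the variables $\xi_j$, $\xi_i$ and $T_i$ are independent. They have bounded Poincaré constants, by strong log-concavity and Lemma 1. The point $x$ is an isometric image of them.

*Second term.* Move one $\theta_j$ at unit speed. The projector $\Pi$ onto the normal space and the vectors $\Theta_i$, $i\sim j$, move at bounded speed. Transport the other variables by
$$\dot\xi_j=(\dot\Pi\Pi-\Pi\dot\Pi)\,\xi_j,\qquad\dot y_i=(\dot\Theta_i\Theta_i^\top-\Theta_i\dot\Theta_i^\top)\,y_i .$$
These flows are rotations that follow the normal space and $\Theta_i$ respectively. They therefore carry the conditional law of $x$ along.

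We have $|\dot u_j|^2\le Ck$, and $\mathbb E[|\dot y_i|^2\mid\theta,b]\le C\,\mathbb E[|y_i|^2\mid\theta,b]\le Ck$. By Cauchy–Schwarz,
$$|\nabla_{\theta_j}g|^2\le Ck\ \mathbb E\Big[|\nabla_jf|^2+\sum_{i\sim j}|\nabla_if|^2\ \Big|\ \theta,b\Big].$$
Given $b$, the vector $\theta$ is uniform on a product of spheres, whose Poincaré constant is $1/(k-1)$. Summing over $j$ gives the bound.

*Third term.* Fix $j$. Replace $\theta_j$ by $-\theta_j$, and $T_i$ by $-T_i$ for all $i\sim j$. This preserves the joint law and leaves $x$ unchanged. So $h$ is $\Gamma$-invariant, and (5) applies.

Since $T_i$ is independent of all the other variables, $h-\mathbb E_{b_i}h=\mathbb E[f-\mathbb E_{T_i}f\mid b]$. By Jensen's inequality and Lemma 1,
$$\mathbb E\,\mathrm{Var}_{b_i}h\le\mathbb E\,\mathrm{Var}_{T_i}f\le Cm\,\mathbb E|\nabla_if|^2 .$$
The factor $m$ cancels the factor $1/(\delta_0m)$ in (5). ∎

### A.5. The spectral gap of $\mu_0$

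Let $\mathcal D$ be the set where some block is defective. Put $\chi_G=\min\big(1,(2-\max_\alpha\varrho_\alpha)_+\big)$. This function vanishes outside $G$, equals $1$ outside $\mathcal D$, and is $C$-Lipschitz.

Subtract a constant from $f$ so that $\int\chi_Gf\,d\nu=0$. By Lemma 5 and (11), $\int(\chi_Gf)^2d\mu_0\le C\mathcal E_{\mu_0}(\chi_Gf)$. Therefore
$$\int f^2d\mu_0\ \le\ C\mathcal E_{\mu_0}(f)+C\int_{\mathcal D}f^2d\mu_0\ \le\ C\mathcal E_{\mu_0}(f)+Cme^{-k}\int f^2d\mu_0 .$$
The second inequality is Lemma 4, summed over the blocks. Since $me^{-k}\le m^{-3}$, the last term is absorbed for large $m$. This proves Assumption 3.

### A.6. The cells

Put $t_i=\chi_i\langle y_i,\Theta_i\rangle$. Changing the signs of the $\theta_j$ multiplies $t\in\mathbb R^m$ coordinatewise by an element of $\Gamma$. So for each coset $S\in\mathcal S$, the function
$$\phi_S(x)=\mathbb P\big(\operatorname{sign}(t+Z/2)\in S\big),\qquad Z\sim\mathcal N(0,I_m),$$
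is well defined. These functions sum to one.

*First property.* As a function of $t$, the sum $\sum_S\sigma_S\phi_S$ is the Gaussian convolution of a function bounded by $\max_S|\sigma_S|$. Its derivative of order $s$ thus has norm at most $2^s\sqrt{s!}\,\max_S|\sigma_S|$.

Locally, each $t_i/\sqrt k$ is a tame function of $x/\sqrt k$, so $\|D^st_i\|\le C_s$ for $s\ge1$. Each block enters at most six of the $t_i$. Hence the local branches of $x\mapsto t$ have bounded derivatives of each order $s\ge1$. The chain rule concludes.

*Second property.* The reflections $y_i\mapsto-y_i$ preserve $\mu_0$, and the group they generate permutes the $\phi_S$ transitively. It is therefore enough to show that $\int\sum_S\sqrt{\phi_S}\,d\mu_0\le C$. The less likely sign of $t_i+Z_i/2$ has probability at most $e^{-2t_i^2}$, so
$$\sum_S\sqrt{\phi_S}\ \le\sum_{b\in\{\pm1\}^m}\mathbb P\big(\operatorname{sign}(t+Z/2)=b\big)^{1/2}\ \le\ \prod_i\big(1+e^{-t_i^2}\big).$$

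Under $\mu_0$, the $y_i$ are independent given $u$. Suppose that no neighbor of $i$ is defective. On $\{\varrho_i<1\}$, the conditional law of $y_i$ is then proportional to its conditional law under $\nu$. The latter gives this set mass at least $1/2$ when $L$ is large, because $\mathbb E_\nu|y_i|^2\le Ck$. So the proportionality factor is at most $2$, and Lemmas 1 and 4 give
$$\mathbb E[e^{-t_i^2}\mid u]\le2\,\mathbb Ee^{-T^2}+Ce^{-k}\le C/m .$$

Let $D$ be the number of defective blocks $u_j$. At most $6D$ indices $i$ have a defective neighbor, and for those we bound the factor by $2$. Hence
$$\int\sum_S\sqrt{\phi_S}\,d\mu_0\ \le\ (1+C/m)^m\ \mathbb E\,64^{D}\ \le\ C\,(1+Ce^{-k})^{m/2}\ \le\ C .$$
The second inequality applies the conditional bound of Lemma 4 to one block $u_j$ at a time. This completes the proof of Theorem 1. ∎

## B. Proof of Proposition 1

We work before dilation. The constants $C_M$ depend on $M$, but not on $\gamma$.

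*Overlap.* Condition on $X$ and $Z$, and on all coordinates of $\sigma$ except one that maximizes $\phi_S(X)$. Suppose $|\gamma Z|\le1$, so that $\psi(Q)=1$. The last coordinate in (3) is then uniform on an interval of length $2M\max_S\phi_S(X)$, and changing the label shifts this interval by $2$. By (2) and Chebyshev's inequality,
$$\mathrm{TV}(\bar\mu_+,\bar\mu_-)\le\gamma^2+\int\min\Big(1,\frac1{M\max_S\phi_S}\Big)d\mu_0\le\gamma^2+\frac{C}{\sqrt M}.$$
Fix $M$ so that the last term is at most $\varepsilon/2$, and take $\gamma^2\le\varepsilon/2$.

*Gap of $\bar\mu$.* Given the label, the point (3) is a $C_M$-Lipschitz function of $(X,\sigma,Z)$. This follows from Theorem 1 and from $\sum_S\phi_S^2\le1$. The law of $(X,\sigma,Z)$ is a product with Poincaré constant at most $C_M$. Thus $\mathcal P_{\bar\mu_\pm}\le C_M$, and (1) gives $\lambda_1(\bar\mu)\ge1/C_M$.

*Spectrum of $\mu_\sigma$.* For fixed $\sigma$, the two components of $\mu_\sigma$ likewise have Poincaré constant at most $C_M$. By (1), $\lambda_2(\mu_\sigma)\ge1/C_M$.

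Let $\pi$ be the law of $Q$. The map $(x,q)\mapsto(x,q+\varphi_\sigma(x)\psi(q))$ is triangular, and its last derivative in $q$ lies in $[1/2,3/2]$. It is therefore a $C_M$-bi-Lipschitz bijection, sending $\mu_0\otimes\pi$ to $\mu_\sigma$. So $\lambda_1(\mu_\sigma)$ is within a factor $C_M$ of $\min(\lambda_1(\mu_0),\lambda_1(\pi))$.

The number $\lambda_1(\pi)$ is positive and depends only on $\gamma$. This gives Assumption 3. It tends to $0$ with $\gamma$, as the test function $q$ clipped to $[-1/2,1/2]$ shows.

*The eigenfunction.* Fix $\sigma$. Since $f_\sigma$ is centered, $\mathbb E[f_\sigma\mid\ell]=a\ell$, where we may take $a\in[0,1]$. The Poincaré inequalities of the components give $1-a^2\le C_M\lambda_1(\mu_\sigma)$. Hence
$$\mathbb E(f_\sigma-\ell)^2=2(1-a)\le C_M\lambda_1(\pi).$$
The function $h(x,v)=\operatorname{sign}(v-\varphi_\sigma(x))$ takes the value $\operatorname{sign}Q$ at the point (3). It is therefore centered, and $\mathbb E(h-\ell)^2\le4\gamma^2$.

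Now dilate by a factor depending only on $M$, so that $\lambda_1(\bar\mu)\ge1$ and $\lambda_2(\mu_\sigma)\ge1$. Taking $\gamma$ small enough then gives the second and third points.

*Smoothness.* For $|a|\le M$, the density of $Q+a\psi(Q)$ is $\pi(v)e^{g(a,v)}$. The function $g$ is smooth, depends only on $M$ and $\gamma$, and vanishes for $v$ outside a compact interval. Up to constants, the potentials of $\mu_\sigma$ and $\bar\mu$ are
$$V_0(x)-\log\pi(v)-g(\varphi_\sigma(x),v),\qquad V_0(x)-\log\pi(v)-\log\mathbb E_\sigma\,e^{g(\varphi_\sigma(x),v)} .$$
By Theorem 1, the function $g(\varphi_\sigma(x),v)$ and each of its derivatives are bounded uniformly in $\sigma$ and $d$. The same then holds for the logarithm of the average. Finally, up to a constant,
$$-\log\pi(v)=\frac{v^2}{2\gamma^2}-\log\cosh\frac v{\gamma^2}.$$
Assumptions 1 and 2 follow. ∎

## C. Proof of Proposition 3

We write $o(1)$ for quantities that tend to $0$ with $\tau$, uniformly in $d$ and in the $A$-regular measure $\mu$. Norms without a subscript are those of $L^2(\mu)$.

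### C.1. The variance term

The three maps (4) are bounded by $1$, $1$ and $d/\tau$. Suppose $n\ge3d^2/(\varepsilon\tau^4\lambda^2)$, a threshold which is at most $e^{C'd}$. By Chebyshev's inequality, with probability at least $1-\varepsilon$, their three empirical means are within $\tau\lambda$ of their expectations. On this event, for all $g\in\mathcal H$,
$$|\widehat{\mathrm{Var}}(g)-\mathrm{Var}_\mu(g)|\le3\tau\lambda\|g\|_{\mathcal H}^2,\qquad|\widehat{\mathcal E}(g)-\mathcal E_\mu(g)|\le\tau\lambda\|g\|_{\mathcal H}^2 . \tag{12}$$
With the Poincaré inequality, this gives $\widehat{\mathcal P}\le\mathcal P_\mu+3\tau$, which proves the first point.

### C.2. The bias term

Suppose $\mu$ is $\varepsilon$-metastable, and let $f$ be $f_1$ clipped to $[-1,1]$. Then $\|f-f_1\|\le\varepsilon$ and $\mathcal E_\mu(f)\le\lambda_1$.

Let $X\sim\mu$ and $Y=X+\sqrt\tau Z$, with $Z$ an independent standard Gaussian vector. Put $q(y)=\mathbb E[f(X)\mid Y=y]$. The law of $X$ given $Y$ is strongly log-concave, with Poincaré constant at most $\tau'=\tau/(1-A_2\tau)$. Since $\nabla q=\tau^{-1}\mathrm{Cov}(f(X),X\mid Y)$, we get
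$$\mathbb E(f(X)-q(Y))^2\le\tau'\lambda_1,\qquad\mathbb E|\nabla q(Y)|^2\le(\tau'/\tau)^2\lambda_1 .$$

Let $\mathcal B$ be the ball of radius $\sqrt d/\tau$ around $\mathbb EX$. By the Poincaré and Markov inequalities, $\mathbb P(Y\notin\mathcal B)\le(A_1+\tau)\tau^2$. Define
$$g(x)=\mathbb E\big[(q\mathbf 1_{\mathcal B})(x+\sqrt\tau Z)\big].$$
Since $|q|\le1$, the function defined in the same way from $q\mathbf 1_{\mathcal B^c}$ has squared norm at most $\mathbb P(Y\notin\mathcal B)$. By Gaussian integration by parts, its energy is at most $\mathbb P(Y\notin\mathcal B)/\tau$. Jensen's inequality then gives
$$\|g-f\|=o(1),\qquad\mathcal E_\mu(g)\le\lambda_1+o(1).$$
Moreover, $g=(2\pi\tau)^{-d/2}\int_{\mathcal B}q(y)K_y\,dy$. Hence $\|g\|_{\mathcal H}\le(2\pi\tau)^{-d/2}\,\mathrm{vol}(\mathcal B)\le(e/\tau^3)^{d/2}$, that is, $\lambda\|g\|_{\mathcal H}^2\le\tau$.

### C.3. Conclusion

Use $g$ as a test function, together with (12) and $\lambda_1\ge1/A_1$. For small $\tau$,
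$$\widehat{\mathcal P}\ge\big((1-\varepsilon)^2-o(1)\big)\mathcal P_\mu\ge(1-2\varepsilon)\mathcal P_\mu .$$

Let $\hat g$ be a maximizer with $\widehat{\mathrm{Var}}(\hat g)=1$. Then
$$\widehat{\mathcal E}(\hat g)+\lambda\|\hat g\|_{\mathcal H}^2\le\frac{\lambda_1}{1-2\varepsilon}\le1 .$$
By (12), $\mathrm{Var}_\mu(\hat g)=1+o(1)$ and $\mathcal E_\mu(\hat g)\le\lambda_1/(1-2\varepsilon)$. The empirical and true means of $\hat g$ differ by at most $\tau\lambda\|\hat g\|_{\mathcal H}\le\tau$.

Let $\vartheta$ be the angle in $L^2(\mu)$ between $\hat g-\int\hat g\,d\mu$ and the line spanned by $f_1$. Expanding in eigenfunctions gives
$$\lambda_1+(\lambda_2-\lambda_1)\sin^2\vartheta\le\frac{\lambda_1}{1-2\varepsilon}+o(1).$$
Since $\lambda_1\le\varepsilon\le1/10$ and $\lambda_2\ge1$, this yields $\sin^2\vartheta\le3\varepsilon^2$ for small $\tau$. Therefore
$$\min_\pm\|\hat f\pm f_1\|\le\sqrt2\,\sin\vartheta+o(1)\le3\varepsilon .\qquad\blacksquare$$
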